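\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Extremum Seeking with Vanishing Inputs and Unknown Minimum Value: A Necessary and Sufficient Condition for Local Asymptotic Stabilization of Analytic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking can make a minimum point asymptotically stable, with vanishing inputs, when the minimum value is known. We determine when that knowledge can be dropped, for real-analytic control-affine plants that are time-invariant or periodic and have an unforced equilibrium at a strict minimum of an analytic cost. Local asymptotic stabilization is possible if and only if the plant is asymptotically controllable with small inputs and no other nearby unforced motion has constant cost. In particular, it is impossible for static maps. When the linearization is stabilizable and the minimum is nondegenerate, a single one-parameter family of model-free, continuous, periodic sampled-data controllers succeeds whenever any controller does, once its parameter is large. The plant may be unstable and of any order, and the cost need not be a control Lyapunov function. Convergence is exponential, and it is global for linear plants with quadratic costs.
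\end{abstract}

\section{Introduction}
Extremum seeking control steers a system toward the minimum point of a cost function using only measured values of that cost; see \cite{KW,Oli} for background. Classical and Lie bracket designs \cite{Durr,KW} keep probing forever, and so they achieve only practical stability. In this paper we study designs whose inputs vanish at the minimum point.

If the minimum value is known, such designs can achieve asymptotic stability in the sense of Lyapunov \cite{GZE,SD}. Abdelgalil and Taha \cite{AT} set out to remove this assumption. They proved convergence with bounded frequency and vanishing inputs from a subset of the epigraph of the cost, which is not a neighborhood of the limit point. Other exact schemes rely on decaying parameters, growing frequencies or growing gains \cite{HJ,Sut,YDK}, and it is pointed out in \cite{YDK} that the limit point obtained there is not an asymptotically stable equilibrium. A stability claim for a time-periodic scheme \cite{WCM} was refuted in \cite{AG}. These works leave open whether asymptotic stability can be had at all without the minimum value.

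A second question is raised by the simulation in \cite{AT}, where the method works on an unstable linear plant that the theorem there does not cover. Lie bracket results for unstable plants require the cost to be a control Lyapunov function, or its gradient to dominate the drift \cite{AP,SK}. The closest results without such a requirement belong to output feedback theory for known models. They treat abstract regulation \cite{Son}, controllable and observable systems \cite{Cor,ST}, and linear systems of which only output magnitudes are measured \cite{NS}.

The contribution of this paper is to answer both questions for analytic control-affine plants. Call an unforced motion \emph{silent} if the cost is constant along it and is not at its minimum. We prove that, besides a lack of controllability, silent motions near the minimum point are the only obstacle to local asymptotic stabilization with an unknown minimum value. Every nonoptimal point of a static map is silent, so the known-value assumption cannot be removed in the setting of the theorem in \cite{AT}. It can be removed for the unstable plant simulated there. Under a stabilizable linearization and a positive definite Hessian, we then construct model-free controllers with a single tuning parameter. They make the minimum point stable, and every nearby trajectory either converges exponentially or remains on a silent motion.

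Our controllers are not of Lie bracket type. They alternate between identification and control, as in \cite{Cor,Mil,NS,ST}, and they use a universal input in the sense of \cite{SW,Sus}. The idea of letting the measured cost set the probing amplitude is taken from \cite{AT,Sut}.

\section{Main Theorems}
\textbf{Notations}: We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for the maximum norm of a finite list or of a function on a compact interval. The Lie derivative of $h$ along $g$ is $L_gh$. A \emph{dyadic grid} of an interval $I$ is a set $I\cap2^{-p}\mathbb Z$ with $p\in\mathbb N$.

Let $D\subset\R^n$ be open, and consider the plant
\begin{equation}\label{plant}
\dot x=f_0(t,x)+\sum_{i=1}^m f_i(t,x)u_i,\qquad y=J(x)=J^*+V(x).
\end{equation}
Only the scalar $y$ is measured, and $J^*\in\R$ is unknown.

\begin{assum}\label{A1}
The fields $f_0,\dots,f_m$ are real analytic on $\R\times D$ and periodic in $t$ with a common period. The function $V$ is real analytic. There is $x^*\in D$ such that $f_0(t,x^*)=0$ for all $t$, $V(x^*)=0$, and $V>0$ on a punctured neighborhood of $x^*$.
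\end{assum}

The condition $f_0(t,x^*)=0$ is forced if the plant is to rest at $x^*$ with zero input. A \emph{controller} is any causal system with input $y$, output $u$, and state $\xi$ in a separable metric space $\Xi$. It may be time-varying, discontinuous, hybrid or infinite-dimensional.

\begin{defn}\label{def}
A controller \emph{stabilizes the plant at the value} $c$ if there is $\xi_c\in\Xi$ with the following properties. First, $\xi\equiv\xi_c$, $u\equiv0$ is a response of the controller to $y\equiv c$. Second, let $J^*=c$. For every $\varepsilon>0$ there is $\delta>0$ such that closed-loop solutions starting within $\delta$ of $(x^*,\xi_c)$, at any initial time, exist for all later times, and along each of them
\[
|x-x^*|+\operatorname{dist}(\xi,\xi_c)+|u|
\]
stays below $\varepsilon$ and tends to zero.
\end{defn}

A \emph{silent motion} is a solution of $\dot x=f_0(t,x)$ on $[0,\infty)$ along which $V$ is a positive constant. We use two conditions.
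\begin{itemize}
\item[(C)] For every $\varepsilon>0$ there is $\delta>0$ such that each $x(0)$ within $\delta$ of $x^*$ admits a measurable input with $|x(t)-x^*|+|u(t)|\le\varepsilon$ for all $t\ge0$ and $x(t)\to x^*$.
\item[(S)] Some neighborhood of $x^*$ contains no silent motion.
\end{itemize}

\begin{thm}\label{T1}
Under Assumption \ref{A1}, the following are equivalent.
\begin{enumerate}
\item Some controller stabilizes the plant at every real value.
\item Some controller stabilizes the plant at uncountably many values.
\item Conditions {\rm(C)} and {\rm(S)} hold.
\end{enumerate}
\end{thm}

The controller in Theorem \ref{T1} may depend on $f_i$ and $V$. Thus, when (S) fails, even an exact model does not make up for the unknown minimum value. Under the next assumption, no model is needed.

\begin{assum}\label{A2}
Put $A(t)=\partial_xf_0(t,x^*)$, $B(t)=[f_1(t,x^*),\dots,f_m(t,x^*)]$ and $Q=\frac12\nabla^2V(x^*)$. The matrix $Q$ is positive definite, and $A+BK$ is exponentially stable for some continuous $K(t)$ with the period of the plant.
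\end{assum}

We use controllers that work in cycles of a fixed length $T>2$. The state consists of an amplitude $a\ge0$ and one register $z_s$ for each point $s$ of a dyadic grid $\G$ of $[0,2]$. At time $s$ into each cycle, $z_s$ is overwritten by $y$. Put $d=(z_s-z_0)_{s\in\G}$. The input at time $t$ into the cycle, and the update at the end of the cycle, are
\begin{equation}\label{ctrl}
u=\begin{cases}0,&0\le t\le1,\\ a\,w(t-1),&1<t\le2,\\ a\,v(t,d/a^2),&2<t<T,\end{cases}
\qquad a^+=a\,\gamma(\|d\|/a^2).
\end{equation}
Thus the controller listens, probes, and then steers. The maps $w$ and $v$ are bounded and continuous. For constants $S,\Gamma\ge1$, the continuous function $\gamma(\sigma)$ equals $1/2$ on $[0,S]$, equals $\Gamma\sqrt\sigma$ on $[S+1,\infty)$, and is affine in between. For $a=0$ we set $u=0$ and $a^+=\Gamma\|d\|^{1/2}$. Then $u$ and $a^+$ are continuous functions of the controller state.

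Let $\phi(t;\tau,x)$ be the unforced solution that equals $x$ at time $\tau$, and define
\[
\psi(t;\tau,x)=V(\phi(\tau+t;\tau,x))-V(x),\qquad N=|x-x^*|+a .
\]

\begin{thm}\label{T2}
There are controllers $\mathcal C_1,\mathcal C_2,\dots$ of the form \eqref{ctrl}, depending only on $m$, with the following property. For every plant satisfying Assumptions \ref{A1} and \ref{A2} there is $j^*$ such that, for each $j\ge j^*$, the closed loop with $\mathcal C_j$ satisfies the statements below for some $C,r,\alpha>0$. They hold for every $J^*$, every starting time $t_0$ of a cycle, and all $t\ge t_0$.
\begin{enumerate}
\item Let $N(t_0)\le r$ and $\mu=a(t_0)+\max_{0\le s\le1}|\psi(s;t_0,x(t_0))|^{1/2}$. If $\mu>0$, then
\begin{equation}\label{est}
N(t)+|u(t)|\le CN(t_0)\min\Big\{1,\ \log\Big(2+\frac{|x(t_0)-x^*|}{\mu}\Big)\,2^{-(t-t_0)/T}\Big\}.
\end{equation}
If $\mu=0$, then $u\equiv0$, $V(x(t))$ is constant, and $N(t)\le CN(t_0)$.
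\item If {\rm(S)} holds, then $\mathcal C_j$ stabilizes the plant at every real value.
\item Suppose that $\dot x=A(t)x$ with cost $x^\top Qx$ has no silent motion. Let the measurement be $y=J(x)+e(t)$, and put $\Delta_e=\sup\{|e(s)-e(s')|:s,s'\ge t_0,\ |s-s'|\le2\}$. If $N(t_0)\le r$ and $\Delta_e\le r$, then
\begin{equation}\label{iss}
N(t)+|u(t)|\le C\big(e^{-\alpha(t-t_0)}N(t_0)+\Delta_e^{1/2}\big).
\end{equation}
\end{enumerate}
If the plant is $\dot x=A(t)(x-x^*)+B(t)u$ on $\R^n$ and $V$ is quadratic, one may take $r=\infty$.
\end{thm}

\begin{proof}
Both theorems are proved in Appendix B, using the lemmas of Appendix A.
\end{proof}

\begin{rem}
The index $j$ plays the role of the dither frequency in \cite{AT}: it is the only parameter, and it must exceed a plant-dependent threshold. The choice $a(t_0)>0$ corresponds to starting in the strict epigraph. By \eqref{est}, this choice gives exponential convergence whether or not (S) holds.
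\end{rem}

\section{Examples}
\begin{exmp}[Static maps]
Let $\dot x=u$, and let $V$ be merely continuous, with a strict local minimum $V(x^*)=0$. Constant solutions provide silent motions at all small positive levels. By Lemma \ref{obst}, any controller stabilizes this plant at no more than countably many values. The same holds for every driftless plant. In contrast, $\dot x=x^3+u$ with $V=x^2$ satisfies (S), and $\mathcal C_j$ stabilizes it at every value for large $j$.
\end{exmp}

\begin{exmp}[The plant simulated in \cite{AT}]
Let $\dot x=A(t)(x-x^*)+Bu$ and $V=\frac32|x-x^*|^2$, where
\[
A(t)=\begin{bmatrix}\cos^2t&\sin^2t\\-\sin^2t&\cos^2t\end{bmatrix},\qquad
B=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
The matrix $B$ is invertible, and $\dot V=2V\cos^2t$ when $u=0$, so there is no silent motion. Hence \eqref{iss} holds globally. Restarting this estimate at later and later cycles shows that $x\to x^*$ and $u\to0$ whenever the rate of change of the minimum value tends to zero. This includes the minimum value $5(1+e^{-t})$ used in \cite{AT}. It also includes unbounded and nonmonotone ones.
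\end{exmp}

\begin{exmp}[A cost that is not a control Lyapunov function]
Let $\dot x_1=x_1+x_2$, $\dot x_2=x_2+u$ and $V=|x|^2$. First-order Lie bracket designs emulate $u=-k\,\partial V/\partial x_2$, which leaves the eigenvalue $1$ in place for every $k$. The plant is controllable, and $\dot V=2(x_1^2+x_1x_2+x_2^2)>0$ for $u=0$ and $x\ne0$. So \eqref{iss} holds globally for large $j$.
\end{exmp}

\begin{exmp}[An exact parameter range]
Let $\dot x_1=x_2$, $\dot x_2=\kappa x_1+u$ and $V=|x|^2$. For $u=0$ we have $\dot V=2(1+\kappa)x_1x_2$, and silent motions exist exactly when $\kappa\in\{-1,0\}$. Stabilization with an unknown minimum value is therefore possible if and only if $\kappa\notin\{-1,0\}$.
\end{exmp}

\section{Conclusion and Future Work}
For analytic control-affine plants satisfying (C), local asymptotic stabilization with vanishing inputs can do without the minimum value exactly when there are no silent motions near the minimum point. With a stabilizable linearization and a nondegenerate minimum, it can also do without a model. The steering map and the threshold $j^*$ come from compactness arguments, and we have no useful bounds on their size. Finding low-complexity realizations, and global versions for nonlinear plants, is left for future work.

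\appendix
\section{Preliminary Results}
From now on $x^*=0$. This loses no generality, since the controller never sees $x$. The first lemma does not use analyticity.

\begin{lem}\label{obst}
Let $V$ be continuous with $V(0)=0$. Suppose that for each $\varepsilon>0$ there is $\ell_0>0$ such that every $\ell\in(0,\ell_0)$ is the value of $V$ on a silent motion with $|x(0)|<\varepsilon$. Fix a controller. Let $E$ be the set of values $c$ for which some $\xi_c\in\Xi$ has these two properties:
\begin{enumerate}
\item started from $\xi_c$ at time $0$, the controller has a response to $y\equiv c$ with $u\equiv0$;
\item for $J^*=c$, all closed-loop solutions starting near $(0,\xi_c)$ at time $0$ satisfy $x(t)\to0$.
\end{enumerate}
Then $E$ is countable.
\end{lem}
\begin{proof}
Fix one $\xi_c$ for each $c\in E$. Let $E_k$ consist of those $c\in E$ for which the second property holds whenever $|x(0)|<1/k$ and $\operatorname{dist}(\xi(0),\xi_c)<1/k$. Take $\ell_0$ for $\varepsilon=1/k$.

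Suppose that $c,c'\in E_k$ satisfy $0<c'-c<\ell_0$ and $\operatorname{dist}(\xi_c,\xi_{c'})<1/k$. Set $J^*=c$. Start the plant on a silent motion with $V\equiv c'-c$ and $|x(0)|<1/k$, and start the controller at $\xi_{c'}$. Then $u\equiv0$, $y\equiv c'$ gives a closed-loop solution. It does not converge to $0$, which contradicts $c\in E_k$.

So the points $(c,\xi_c)$ with $c\in E_k$ are uniformly separated in the separable space $\R\times\Xi$. Hence each $E_k$ is countable, and so is their union $E$.
\end{proof}

Next we fix the probe. Choose pairwise distinct points $q_{ik}\in(0,1)$, for $1\le i\le m$ and $k\ge1$, such that $\{q_{ik}\}_k$ is dense for each $i$. Define the Lipschitz functions
\begin{equation}\label{probe}
w_i(t)=\sum_{k\ge1}2^{-k}|t-q_{ik}|,\qquad 0\le t\le1 .
\end{equation}
Smooth inputs that are universal for all analytic systems are known to exist \cite{SW}. The corners in \eqref{probe} allow a short direct proof of the version we need.

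\begin{lem}\label{ident}
Consider two analytic control-affine systems, possibly time-varying, with $m$ inputs and nonnegative analytic outputs $V$ and $V'$. Fix their states at time $1$, and let $a>0$. Suppose that $V-V'$ equals a constant $\Delta$ on $[1,2]$ under the input $aw(t-1)$. Then $V-V'\equiv\Delta$ under every bounded measurable input applied from time $1$, as long as both solutions exist. If, moreover, each of the two outputs can be driven to zero by such an input along which both solutions exist, then $\Delta=0$.
\end{lem}
\begin{proof}
Write the product system, with time as an extra state, as $\dot\zeta=g_0(\zeta)+\sum_ig_i(\zeta)u_i$. Let $\zeta(t)$ be its solution under the probe. It is of class $C^1$.

Suppose that an analytic function $h$ vanishes along $\zeta$. The $C^1$ functions $p_i=(L_{g_i}h)\circ\zeta$ then satisfy $p_0(t)+a\sum_{i\ge1}w_i(t-1)p_i(t)=0$. The two one-sided derivatives of the left side at $t=1+q_{ik}$ differ by $a2^{1-k}p_i(1+q_{ik})$. By density, $p_i\equiv0$ for $i\ge1$, and then $p_0\equiv0$.

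Apply this repeatedly, starting from $h=V-V'-\Delta$. It follows that $\zeta(1)$ lies in the set $Z$ where $h$ and all its iterated Lie derivatives along $g_0,\dots,g_m$ vanish. Under a constant input, each of these functions is analytic in time along a solution, with zero Taylor series at any point of $Z$. So $Z$ is invariant under piecewise constant inputs. It is closed, so by approximation it is invariant under bounded measurable inputs. Finally, driving $V$ to zero gives $\Delta\le0$, and driving $V'$ to zero gives $\Delta\ge0$.
\end{proof}

The next lemma is an inequality of Bernstein type; compare \cite{RY}. We use Cartan's bounded division theorem \cite[Ch.~II, Sec.~D]{GR} in the following form. Let $g_1,\dots,g_l$ be holomorphic on a neighborhood $W$ of a point $p$. There are a smaller neighborhood $W'$ and a constant $C$ such that every bounded holomorphic $F$ on $W$, whose germ at $p$ lies in the ideal generated by the $g_i$, satisfies $|F|\le C\sup_W|F|\sum_i|g_i|$ on $W'$.

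\begin{lem}\label{doub}
Under Assumption \ref{A1}, there are a dyadic grid $\G_*$ of $[0,1]$ and a constant $C_*$ such that, for all $\tau$ and all $x$ near $0$,
\begin{equation}\label{dbl}
\max_{0\le t\le2}|\psi(t;\tau,x)|\le C_*\max_{t\in\G_*}|\psi(t;\tau,x)| .
\end{equation}
For any $T$, the same holds with $[0,T]$ on the left, with the same grid and with a constant and a neighborhood that depend on $T$.
\end{lem}
\begin{proof}
Fix $\tau_0$. The function $\psi$ is bounded and holomorphic on a complex neighborhood of $[0,2]\times\{(\tau_0,0)\}$. Let $\mathcal O$ be the Noetherian local ring of holomorphic germs at $(\tau_0,0)$, with maximal ideal $\mathfrak m$. The germs $\psi(t;\cdot)$ with dyadic $t\in[0,1]$ generate an ideal $I$, and finitely many of them suffice to generate it.

For each $k$, the class of $\psi(t;\cdot)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^k)$ is analytic in $t$. It vanishes at the dyadic points of $[0,1]$, and hence on $[0,2]$. By Krull's intersection theorem, $\psi(t;\cdot)\in I$ for all $t\in[0,2]$. Cartan's theorem now gives \eqref{dbl} near $(\tau_0,0)$. Finitely many such neighborhoods cover one period of $\tau$.

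For the last statement, let $M_k=\max_{0\le t\le k}|\psi(t;\tau,x)|$. Applying \eqref{dbl} at time $\tau+k-1$ gives $M_{k+1}\le(1+2C_*)M_k$, as long as the solution stays near $0$.
\end{proof}

We also note the following fact. If $x\ne0$ is small and $\psi(\cdot;\tau,x)$ vanishes on $[0,1]$, then $V$ is constant along the whole unforced solution, by analyticity in $t$. That solution therefore stays near $0$, exists for all real times, and is a silent motion.

The last lemma turns exact identification into a decision that uses finitely many inexact samples.

\begin{lem}\label{select}
Let $P$ be a compact metric space, let $I$ be $[0,2]$ or $[1,2]$, and let $Y:P\to C(I)$ be continuous. Suppose that each fiber of $Y$ lies in some member of a family of open subsets of $P$. Then there are members $O_1,\dots,O_L$ of the family and $\delta\in(0,1]$ such that, for every sufficiently fine dyadic grid $\G$ of $I$, there are continuous functions $\varphi_l:\R^{\G}\to[0,1]$ with $\sum_l\varphi_l\le1$ and the following property. If $\|d-Y(p)|_{\G}\|\le\delta$, then $\sum_l\varphi_l(d)=1$, and $p\in O_l$ whenever $\varphi_l(d)>0$.
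\end{lem}
\begin{proof}
The sets $Y(P)\setminus Y(P\setminus O)$, with $O$ in the family, form a relatively open cover of the compact set $Y(P)$. By the Lebesgue number lemma, there are $\delta\in(0,1]$, a finite $\delta$-net $Y_1,\dots,Y_L$ of $Y(P)$, and members $O_l$ such that $\|Y(p)-Y_l\|<5\delta$ implies $p\in O_l$. By equicontinuity, restriction to a sufficiently fine grid lowers distances in $Y(P)$ by at most $\delta$. Put
\[
\tilde\varphi_l(d)=\max\{0,\,3\delta-\|d-Y_l|_{\G}\|\},\qquad
\varphi_l=\frac{\tilde\varphi_l}{\max\{\delta,\sum_i\tilde\varphi_i\}} .
\]
Let $\|d-Y(p)|_{\G}\|\le\delta$. Then some $\tilde\varphi_l(d)$ is at least $\delta$, so the weights sum to one. If $\varphi_l(d)>0$, then $\|Y(p)-Y_l\|<5\delta$, so $p\in O_l$.
\end{proof}

\section{Proof of Main Theorems}
\subsection{Proof of Theorem \ref{T1}}
Statement 1 clearly implies statement 2.

\emph{Statement 2 implies statement 3.} The closed-loop inputs generated from $(x(0),\xi_c)$ verify (C). Suppose that (S) fails. By Lemma \ref{doub}, the set of small $x$ for which $\psi(\cdot;0,x)$ vanishes on $[0,1]$ is the zero set of finitely many analytic functions. The origin is not isolated in this set. By the curve selection lemma for real analytic sets, the set contains a nonconstant continuous arc starting at $0$. On every initial piece of the arc, $V$ takes all sufficiently small positive values. The nonzero points of the arc near $0$ start silent motions. So Lemma \ref{obst} applies and contradicts statement 2.

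\emph{Statement 3 implies statement 1.} Rescale time so that the period is $1$. Fix a closed ball $B_0\subset D$ about $0$ on which $V$ vanishes only at $0$, and put $V_0=\min_{\partial B_0}V$. A solution that starts in $B_0$ cannot leave it while $V<V_0$. For small $\ell>0$, define
\[
\Omega=\{x\in B_0:V(x)\le\ell\},\qquad \sigma(x)=\max_{0\le t\le1}|\psi(t;0,x)|,
\]
\[
\Omega_k=\{x\in\Omega:2^{-k-1}\le\sigma(x)\le2^{-k}\}.
\]
The function $\sigma$ is continuous, and by (S) it is positive on $\Omega\setminus\{0\}$. So the nonempty sets $\Omega_k$ are compact, they shrink to $0$ as $k\to\infty$, and $b_k=\min_{\Omega_k}V$ is positive.

From $x\in\Omega_k$, apply $u=0$ on $[0,1]$ and $u=2^{-k}w(t-1)$ on $(1,2]$. The resulting trajectories are uniformly small when $k$ is large or $\ell$ is small. By (C) and periodicity, we can therefore fix $\ell$ and numbers $a_k\in(0,V_0/2)$ with $a_k\to0$ such that the following holds. Each $x\in\Omega_k$ has a continuation $v_x$ of the input that drives the state to $0$, with $|u|\le a_k$ and $V<a_k$ at all times $t\ge0$. Choose an integer $T_x>2$ at which $V<b_k/2$ along this trajectory.

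Let $O_x$ be the set of $x'\in\Omega_k$ for which the same input keeps $V<a_k$ on $[0,T_x]$ and gives $V<b_k/2$ at time $T_x$. This set is open in $\Omega_k$. Let $Y(x)$ be the function $y(t)-y(1)$ on $[1,2]$. If $Y(x')=Y(x)$, then by Lemma \ref{ident} the two costs differ by a constant $\Delta$, with $|\Delta|<a_k$, under every continuation. Under $v_x$ or $v_{x'}$ both costs stay below $2a_k<V_0$, so both solutions exist. Hence $\Delta=0$ and $x'\in O_x$. Lemma \ref{select} now provides, for each $k$, a grid, weights $\varphi_l$, and finitely many continuations of finite length.

The controller works in cycles that start at integer times.
\begin{enumerate}
\item It clears its memory, sets $a=0$, and stores $z=y$. It applies $u=0$ for one time unit and records the running maximum $\hat\sigma$ of $|y-z|$.
\item If $2^{-k-1}<\hat\sigma\le2^{-k}$ for some $k$ with $\Omega_k\ne\emptyset$, it sets $a=a_k$, applies the probe $2^{-k}w$, and samples $y$ on the grid for $k$. Otherwise it starts a new cycle.
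\item It plays the first continuation with positive weight, if there is one, and then starts a new cycle.
\end{enumerate}
In addition, whenever $a>0$ and $|y-z|>a$ at an integer time, it abandons the current cycle and starts a new one. Note that $|u|\le a$ at all times.

To specify $\Xi$, encode the discrete data of steps 2 and 3 (the level, the continuation and the number of elapsed time units) by a positive integer $\nu$. Regard the stored samples as a sequence that is eventually equal to $z$. The state is $(a,a/\nu,\hat\sigma)$ together with this sequence, with the maximum metric. This space is separable. The rest state $\xi_c$ has $a=\hat\sigma=0$ and all samples equal to $c$.

Consider a cycle that starts at $x\in\Omega\setminus\{0\}$. It selects a level $k$ with $x\in\Omega_k$, keeps $V<a_k$, is not abandoned, and ends with $V<V(x)/2$. Moreover $a_k\to0$ as $x\to0$. A cycle that starts at $0$ stays there. This proves stability and convergence from the start of a cycle.

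Finally, start at an arbitrary time within $\delta$ of $(0,\xi_c)$. The current cycle ends in finite time. Throughout it, $a$ and $|z-c|$ are bounded by a quantity that tends to zero with $\delta$. At every integer time at which the cycle continues, $V\le a+|z-c|$. Between consecutive integer times the state remains small, by continuous dependence and $|u|\le a$. Thus the whole closed-loop state remains arbitrarily close to $(0,\xi_c)$ until the next cycle starts, if $\delta$ is small. This verifies Definition \ref{def} for every $c$. \qed

\subsection{Proof of Theorem \ref{T2}}
\emph{Step 1: construction of $\mathcal C_j$.} Let $\mathcal M_j$ be the set of models $\theta=(A,B,K,Q)$, with $m$ inputs and state dimension at most $j$, such that:
\begin{itemize}
\item $A,B,K$ are real on $\R$ and holomorphic on $|\operatorname{Im}t|<1/j$, with norms at most $j$;
\item $Q$ is symmetric and $I/j\le Q\le jI$;
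\item the transition matrix of $A+BK$ from $s$ to $t\ge s$ has norm at most $je^{-(t-s)/j}$.
\end{itemize}
By Montel's theorem, $\mathcal M_j$ is compact and metrizable under locally uniform convergence. A model has dynamics $\dot x=Ax+Bu$ and output $x^\top Qx$. Start it from $x$ at time $0$, and apply the first two lines of \eqref{ctrl}. The increment of its output on $[0,2]$ is
\begin{equation}\label{incr}
\psi_\theta(t,x)+a\chi_\theta(t,x)+a^2q_\theta(t),
\end{equation}
where $\psi_\theta$ is quadratic in $x$ and $\chi_\theta$ is linear in $x$. Let $Y(\theta,x)$ denote \eqref{incr} with $a=1$. The output of every model can be driven to zero. So Lemma \ref{ident} shows that \emph{two initialized models with the same $Y$ have equal outputs under every bounded input applied from time $1$}.

If $\psi_\theta(\cdot,x)$ and $\chi_\theta(\cdot,x)$ both vanish, then $Y(\theta,x)=Y(\theta,0)$. Equality of the outputs at time $1$ then forces $x=0$. By compactness and equicontinuity, there is $c\in(0,1]$ such that, on every sufficiently fine grid $\G$,
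\begin{equation}\label{nondeg}
\max_{t\in\G}|\psi_\theta(t,x)|+\max_{t\in\G}|\chi_\theta(t,x)|\ge2c\qquad(\theta\in\mathcal M_j,\ |x|=1).
\end{equation}
Choose $S\ge1$ such that $\|Y(\theta,x)\|\le S-1$ for all $\theta$ and $|x|\le1$. Set
\[
R=2(2j+1)(S+1)/c,\qquad P=\{(\theta,x):\theta\in\mathcal M_j,\ |x|\le R\}.
\]

For $p\in P$ and $a=1$, let $v_p$ be the open-loop signal that the feedback $K$ generates in the model $p$ from time $2$ on. These signals and $w$ have a common bound $U$. There is a common $T>2$ such that $v_p$ gives $|x(T)|\le1/(4j)$ in the model $p$. If $Y(p')=Y(p)$, equality of the outputs shows that $v_p$ gives $|x(T)|\le1/4$ in the model $p'$. So the open sets
\[
O_p=\{p'\in P: v_p\text{ gives }|x(T)|<1/3\text{ in the model }p'\}
\]
satisfy the hypothesis of Lemma \ref{select}. Take $\delta$, the sets $O_{p_l}$ and the weights $\varphi_l$ from that lemma, on a grid $\G$ that has mesh at most $2^{-j}$ and satisfies \eqref{nondeg}. Define
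\[
v(t,d)=\sum_l\varphi_l(d)\,v_{p_l}(t).
\]
Then $|v|\le U$. Since $x(T)$ is affine in the input, for every $p\in P$,
\begin{equation}\label{steer}
\|d-Y(p)|_{\G}\|\le\delta\quad\Longrightarrow\quad v(\cdot,d)\text{ gives }|x(T)|<1/3\text{ in the model }p.
\end{equation}
Finally, choose $G$ such that $|x(T)|\le G(|x(0)|+a)$ in every model whenever $|u|\le Ua$, and put $\Gamma=4(G+1)$. This defines $\mathcal C_j$.

\emph{Step 2: one cycle of the true plant.} Approximating the gain in Assumption \ref{A2} uniformly, we may take $K$ to be a trigonometric polynomial. Choose $j^*$ such that, for $j\ge j^*$, all time shifts of $(A,B,K,Q)$ belong to $\mathcal M_j$, $C_*\le j$, and $\G_*\subset2^{-j}\mathbb Z$. Fix such a $j$. Constants denoted by $C$ or implied by $O(\cdot)$ may now depend on the plant and on $j$. They do not depend on the starting time of a cycle, or on $J^*$, which cancels in $d$.

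Consider a cycle that starts at time $\tau$ from $(x,a)$, with $N=|x|+a$ small, and ends at $(x^+,a^+)$. Let $\theta$ be the linearization shifted by $\tau$. The increment of $y$ on $[0,2]$ is a smooth function of $(x,a)$ whose second-order Taylor polynomial at the origin is \eqref{incr}. The derivative of the remainder with respect to $a$ is $O(N^2)$. Therefore, for $t\in\G$,
\begin{equation}\label{taylor}
\begin{aligned}
d_t&=\psi(t;\tau,x)+a\chi_\theta(t,x)+a^2q_\theta(t)+O(aN^2),\\
\psi(t;\tau,x)&=\psi_\theta(t,x)+O(|x|^3).
\end{aligned}
\end{equation}
Since $|u|\le Ua$, the true state differs by $O(N^2)$ from the state of the model under the same input. In particular, $|x^+|\le(G+1)N$ for small $N$. Also $a^+=O(N)$, so $N$ grows by at most a constant factor during a cycle.

Put $\rho=|x|/a$, with $\rho=\infty$ if $a=0$ and $x\ne0$. The state $(x,a)=(0,0)$ remains at rest, and we exclude it.

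Suppose first that $\rho\le R$. By \eqref{taylor}, $d/a^2$ is within $\delta$ of $Y(\theta,x/a)|_{\G}$ for small $N$. Then \eqref{steer} gives $|x^+|\le a/3+O(a^2)\le a/2\le a^+$. If $\rho\le1$, we also have $\|d\|/a^2\le S$. Thus
\begin{equation}\label{in}
\rho\le R\ \Longrightarrow\ \rho^+\le1,\qquad\qquad \rho\le1\ \Longrightarrow\ a^+=a/2 .
\end{equation}

Suppose next that $R<\rho<\infty$. The samples on $[0,1]$ are taken with zero input, so \eqref{dbl} gives $|\psi(t;\tau,x)|\le j\|d\|$ on $[0,2]$. By \eqref{taylor}, for $t\in\G$,
\[
|\psi_\theta(t,x)|\le j\|d\|+O(|x|^3),\qquad
a|\chi_\theta(t,x)|\le(j+1)\|d\|+Sa^2+O(a|x|^2).
\]
Divide these by $|x|^2$ and by $a|x|$ respectively, and use \eqref{nondeg} and $a\le|x|$. For small $|x|$ we obtain
\[
c\,a|x|\le(2j+1)\|d\|+Sa^2 .
\]
Since $Sa^2\le c\,a|x|/2$, it follows that
\begin{equation}\label{low}
\|d\|\ge(S+1)\,a|x|/R\ge(S+1)a^2 .
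\end{equation}
Hence $a^+=\Gamma\|d\|^{1/2}\ge\Gamma a$. Together with $|x^+|\le\Gamma|x|/2$ and \eqref{low}, this gives
\begin{equation}\label{out}
R<\rho<\infty\ \Longrightarrow\ \rho^+\le\min\{\rho/2,\ C\rho^{1/2}\}.
\end{equation}

The inequalities \eqref{low} and the formula $a^+=\Gamma\|d\|^{1/2}$ also hold when $a=0$. For $R<\rho\le\infty$ we have $V(x^+)-V(x)=\psi(T;\tau,x)+O(a|x|)$. Both terms are $O(\|d\|)$, by the last statement of Lemma \ref{doub} and by \eqref{low}. Therefore
\begin{equation}\label{rise}
\rho>R\ \Longrightarrow\ a^+\ge2a\quad\text{and}\quad V(x^+)\le V(x)+C_1(a^+)^2
\end{equation}
for a constant $C_1$.

\emph{Step 3: stability.} Index the cycles from $t_0$ by $k=0,1,\dots$. Since $Q$ is positive definite, we can choose $R_1\ge R$ such that $2C_1|x|^2/R_1^2\le V(x)/2$ near $0$. Let $k_1\le\infty$ be the first index with $\rho_k\le R_1$. For $k<k_1$, summing \eqref{rise} gives
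\[
V(x_k)\le V(x_0)+2C_1a_k^2\le V(x_0)+V(x_k)/2 .
\]
So $N_k\le CN_0$ for these $k$. If $k_1$ is finite, then by \eqref{in} and \eqref{out} at most $\log_2R_1+2$ further cycles bring $\rho$ to $1$ or below. From then on, $N_k\le2a_k$ and $a_k$ is halved in every cycle. Hence
\begin{equation}\label{stab}
N(t)\le CN(t_0)\qquad(t\ge t_0).
\end{equation}
For small $r$, this bound shows inductively that every cycle starts in the region where Step 2 applies.

\emph{Step 4: convergence.} If $\mu=0$, then $a_0=0$ and the unforced motion has constant cost. So $d=0$ and $a=0$ in every cycle, as claimed.

Let $\mu>0$. If $\rho_0\le R$, then $\rho_1\le1$. If $\rho_0>R$, then \eqref{dbl} and \eqref{low} give $a_1=\Gamma\|d\|^{1/2}\ge\mu/C$. In both cases $\rho_1\le1+C|x_0|/\mu$. By the square-root bound in \eqref{out}, $\rho_k$ falls below a constant within $\log_2\log(2+\rho_1)+C$ cycles. The other bound in \eqref{out}, together with \eqref{in}, then gives $\rho_{k_2}\le1$ for an index $k_2$ with
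\[
2^{k_2}\le C\log(2+|x_0|/\mu).
\]
For $k\ge k_2$ we have $N_k\le2^{1-(k-k_2)}a_{k_2}$. Combined with \eqref{stab} and $|u|\le Ua$, this proves statement 1.

For statement 2, let $\xi_c$ be the state with $a=0$ and all registers equal to $c=J^*$. From an arbitrary initial time until the next cycle starts, the quantity $|x|+a+\max_s|z_s-c|^{1/2}$ grows by at most a constant factor. This follows from $|u|\le Ua$ and $a^+\le C(a+\|d\|^{1/2})$. After that, statement 1 applies, and each newly stored sample differs from $c$ by $V(x)=O(N^2)$. Under (S), we have $\mu>0$ for all small $(x,a)\ne(0,0)$. This verifies Definition \ref{def}.

If the plant is linear and $V$ is quadratic, the remainders in \eqref{taylor} and the difference between plant and model vanish. Lemma \ref{doub} holds for all $x$, by homogeneity. So Steps 2--4 need no smallness condition.

\emph{Step 5: robustness.} The linearization with cost $x^\top Qx$ satisfies \eqref{dbl} with the same grid and constant, by scaling. So statement 1 applies to it globally. If it has no silent motion, compactness in $\tau$ and $x/|x|$ gives $\mu\ge|x|/C$. Hence there is $k$ such that $k$ cycles of the linearized closed loop reduce $N$ by a factor of at least $4$, for every starting time.

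Allow additive errors in $d$ and in $x^+$ in the linearized cycle map. This map is continuous and periodic in $\tau$. It is also homogeneous under the scaling in which $x$ and $a$ have weight one and $d$ has weight two. After division by the initial value of $N$, the true plant with the disturbance $e$ corresponds to errors $O(N+\Delta_e/N^2)$ in $d$ and $O(N)$ in $x^+$.

By uniform continuity on compact sets, there is $\varepsilon>0$ such that $k$ true cycles at least halve $N$ whenever $N\le\varepsilon$ and $\Delta_e\le\varepsilon N^2$. If instead $\Delta_e>\varepsilon N^2$ and $\Delta_e$ is small, the one-cycle bound $N^+\le C(N+\Delta_e^{1/2})$ shows that $k$ cycles end with $N\le C\Delta_e^{1/2}$. So, for small $r$,
\[
N_{(i+1)k}\le\max\{N_{ik}/2,\ C\Delta_e^{1/2}\}\qquad(i\ge0).
\]
Iterating this inequality gives \eqref{iss}. For a linear plant with a quadratic cost, the $O(N)$ errors are absent and no smallness is needed. \qed

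\end{document}
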